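# Moment-Based Invariants beyond Prob-Solvable Loops: An Exact Criterion, Decidable for Cascade Loops

Claude

*Autonomous unpublished manuscript*

**Abstract.** All moments of a Prob-solvable loop are C-finite. The known extensions of this guarantee are sufficient conditions, which forbid non-linear cyclic dependencies between infinite-valued variables. We give a necessary and sufficient condition for unguarded loops with polynomial updates, rational coefficients and state-independent random draws. All moments are C-finite for all initial distributions exactly when the degree of the state in the initial values stays bounded. An algorithm then computes the recurrences. We prove that this condition is decidable for *cascade loops*, whose variables form a triangular sequence of blocks, each of which has at most two variables or is affine in itself. It remains decidable when an invertible cascade loop is perturbed by arbitrary polynomial noise terms whose draws have infinite support. For general polynomial loops we reduce the decision problem to its deterministic case, which we do not settle.

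## 1 Introduction

The variables of a probabilistic loop are random, and a natural way to summarise them is to express their moments as functions of the loop counter $n$. Bartocci, Kovács and Stankovič [2] showed that this can be automated for *Prob-solvable* loops. These assign to each variable $x_i$ a random choice of expressions $a_ix_i+P_i(x_1,\dots,x_{i-1})$, and all their moments are C-finite. Moosbrugger et al. [15, Theorem 6] extended the result to linear cyclic dependencies and to conditionals over finite-valued variables.

Both results depend only on which variables occur in which updates, and whether they occur linearly. Fig. 1 shows that this information does not determine the answer.

```
(A)  t, x, y := 0, 0, 1
     while true:
         g := gauss(0,1)
         x, y := x + g*(y - t*x),  y + g*t*(y - t*x)
         t := t + 1 [1/2] t - 1

(B)  as (A), with last line   t := t + 1 [1/2] -t
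```
*Fig. 1. Two loops with the same dependencies.*

In both loops $x$ depends non-linearly on itself, so neither is covered by [2,15]. Yet all moments of (A) are C-finite, and $E[x(n)^2]$ is the $2n$th Fibonacci number. For (B), some initial distribution yields a second moment that is not C-finite.

We call a loop *moment-solvable* if all its moments are C-finite for every initial distribution with finite moments. This is the property that the method of [2] establishes, since its recurrences do not depend on the initial values. In this paper we determine which polynomial loops have the property, and we study how to recognise them.

**Contributions.** For the unguarded polynomial loops of Section 3, we prove the following.

1. A loop is moment-solvable if and only if its degrees are bounded, and second moments already detect failure. Algorithm 1 terminates on exactly the moment-solvable loops (Theorem 1).
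2. If every branch can act as the identity, then a moment-solvable loop with $m$ variables and updates of degree $d$ never exceeds degree $d^{m-1}$. This bound is sharp (Theorem 2).
3. Moment-solvability is decidable for cascade loops, which include Prob-solvable loops and Fig. 1. It is also decidable for loops that become invertible cascade loops when their infinitely supported draws are set to zero (Theorem 3).
4. The problem for all polynomial probabilistic loops is Turing-equivalent to the problem for deterministic ones (Theorem 3).

We do not decide the general deterministic case, and we give no complexity bound for Theorem 3.

## 2 Preliminaries

### 2.1 C-Finite Sequences

A real sequence $u$ is *C-finite* if it is annihilated by a monic polynomial in the shift operator. We allow $0$ as a root, so $u(n)$ is an exponential polynomial from some index on. Every annihilating polynomial is a multiple of the *minimal polynomial*, whose degree is the *order* of $u$. The order equals the rank of the Hankel matrix $(u(i+j))_{i,j\ge0}$.

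### 2.2 Polynomial Maps

Let $\mathbb K=\overline{\mathbb Q}$ and $R=\mathbb K[x_1,\dots,x_m]$. A *map* is a polynomial map $\mathbb K^m\to\mathbb K^m$. We write $fg=f\circ g$ and $f^*P=P\circ f$. The degree of a map is the largest degree of a coordinate, with $\deg 0=-\infty$. The degree of a set of maps is the supremum of their degrees.

The *rank* $\operatorname{rk}f$ is the dimension of the closure of the image of $f$. It equals the rank of the Jacobian matrix. We have $\operatorname{rk}(fg)\le\min(\operatorname{rk}f,\operatorname{rk}g)$. If $\operatorname{rk}(fg)=\operatorname{rk}f$, then $fg$ and $f$ have the same image closure.

Maps of degree at most $D$ form an affine space, and topological terms refer to its Zariski topology. Products of irreducible sets of maps are irreducible. The closure of a semigroup of bounded degree is a semigroup. Closures of products, irreducible components and inclusions of closed sets are computable by elimination.

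For a non-empty set $W$ of bounded degree, put $\deg_WP=\max_{w\in W}\deg(P\circ w)$. The maximum is attained on a non-empty open subset of $W$. Hence, if $W$ is irreducible,
$$\deg_W(PQ)=\deg_WP+\deg_WQ. \tag{1}$$

A map $f$ is *bounded* if its powers have bounded degree. Equivalently, $1$ and the coordinates of all $f^n$, $n\ge 0$, span a finite-dimensional space $V_f$. This property is semidecidable. For bounded $f$, let $Z(f)$ be the closure of $\{f^n:n\ge1\}$. The *eigenvalues of $f$* are the non-zero eigenvalues of $f^*$ on $V_f$.

**Lemma 1.** *Let $f$ be bounded.*

*(a) $Z(f)$ is computable. It contains a group $G_f$, with unit $e_f$, that contains $e_ff=fe_f$ and all $f^n$ with $n\ge\dim V_f$.*

*(b) If $e$ is idempotent, $f=efe$ and $\operatorname{rk}f=\operatorname{rk}e$, then $e_f=e$ and $f\in G_f$.*

*(c) If $f\in G_f$ and the eigenvalues of $f$ generate a torsion-free group, then $Z(f)$ is irreducible. These hypotheses hold for infinitely many powers of any bounded map.*

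*Proof.* The assignment $s\mapsto s^*|_{V_f}$ identifies the maps preserving $V_f$ with a closed set of matrices, reversing products. The Zariski closure of a finitely generated semigroup of matrices over $\mathbb K$ is computable [12]. Write $f^*|_{V_f}=N\oplus U$ with $N$ nilpotent and $U$ invertible. The large powers of $U$ are dense in the algebraic group $G$ generated by $U$. Taking $G_f=0\oplus G$ proves (a).

In (b), $f$ and $e$ have the same image closure. So $f^*$ vanishes on $\ker e^*$ and maps $\operatorname{im}e^*$ injectively to itself. Thus $e^*$ acts on $V_f$ as $0\oplus 1$.

For (c), $G$ is the product of a connected unipotent group and a diagonalisable group, whose character group is isomorphic to the group generated by the eigenvalues [4]. So $G$ is connected, and $Z(f)=\overline{G_f}$ is irreducible. The hypotheses hold for $f^k$ whenever $k\ge\dim V_f$ and the order of the torsion subgroup divides $k$. ∎

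## 3 Programming Model: Polynomial and Cascade Loops

**Polynomial Loops.** We consider programs
$$\texttt{while(true)}\ \{\,x:=F(x,\xi)\,\},\qquad F\in\mathbb Q[x,\xi]^m,$$
with variables $x=(x_1,\dots,x_m)$. The *draws* $\xi=(\xi_1,\dots,\xi_l)$ are sampled afresh in each iteration, independently of each other and of the initial state. Each has a fixed distribution whose moments are all finite. A draw is *finite* if its support is a given finite set of rationals. All other draws must have infinite support, and we call them *free*.

Sequential assignments take this form after substitution. A choice $u\,[p]\,v$ becomes $\xi_ju+(1-\xi_j)v$ for a Bernoulli draw $\xi_j$.

The *moment operator* $TP=E_\xi[P(F(x,\xi))]$ maps polynomials to polynomials. For an initial distribution $\mu$,
$$E[P(x(n))]=\int T^nP\,d\mu .$$

**Definition 1.** A loop is *moment-solvable* if $E[P(x(n))]$ is C-finite for every monomial $P$ and every initial distribution with finite moments.

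**Branches and Degrees.** Fix values of the finite draws and let the free draws range over $\mathbb K$. The resulting maps $F(\cdot,\xi)$ form an irreducible set, which we call a *branch*. Let $\Sigma$ be the union of the branches and $S$ the monoid it generates. Put
$$\delta(n)=\deg\Sigma^n,\qquad \Delta=\deg S=\sup_n\delta(n).$$
These numbers do not depend on the probabilities of the finite draws or on the distributions of the free ones.

**Cascade Loops.** Partition the variables into blocks $y_1,\dots,y_s$.

**Definition 2.** A map is a *cascade map* if, for each $j$:

- the new value of $y_j$ depends only on $y_1,\dots,y_j$; and
- if $y_j$ has more than two variables, this value is affine in $y_j$, with arbitrary polynomials in the earlier blocks as coefficients.

A *cascade loop* is a loop in which all maps of $\Sigma$ are cascade maps for one partition.

Prob-solvable loops are cascade loops, as are all polynomial loops in two variables. Fig. 1 has the blocks $t$ and $(x,y)$. For a fixed partition, cascade maps are preserved by composition and by Zariski closure.

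## 4 Moment-Based Invariants of Polynomial Loops

The algorithm of [2] introduces a recurrence for each monomial it meets. It diverges on Fig. 1(A), since $T(t^jx^2)$ contains $t^{j+2}x^2$. Algorithm 1 works with linear spans instead, and so detects cancellations.

> **Algorithm 1.** *Input:* a polynomial loop and $k\ge1$.
>
> 1. Set $V:=\operatorname{span}_{\mathbb Q}\{1,x_1,\dots,x_m\}$.
> 2. For each basis element $P$ of $V$ and each branch, expand $P(F(x,\xi))$ in the free draws and add its coefficients to $V$. Repeat until $V$ no longer grows.
> 3. Compute a basis $v$ of the span $V^k$ of all products of $k$ elements of $V$. Compute the matrix $M$ with $Tv=Mv$.
> 4. Return the invariants $E[v(x(n))]=M^nE[v(x(0))]$.

The entries of $M$ are polynomials in the moments of the draws, which may be kept symbolic. Closed forms follow from the Jordan form of $M$.

**Theorem 1 (Soundness and Completeness).** *For a polynomial loop the following are equivalent.*

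*(a) The loop is moment-solvable.*

*(b) $E[x_1(n)^2+\dots+x_m(n)^2]$ is C-finite for every initial distribution on $[0,1]^m$.*

*(c) $\Delta<\infty$.*

*(d) Algorithm 1 terminates.*

*In this case the output is correct. All moments of order at most $k$ satisfy one recurrence of order at most $\binom{k\Delta+m}{m}$, which is independent of the initial distribution.*

*Proof.* After $n$ rounds of step 2, the space $V\otimes\mathbb K$ is spanned by $1$ and the coordinates of the maps in $\Sigma^0\cup\dots\cup\Sigma^n$. This gives (c)⇔(d).

Assume (d). Composition with $F(\cdot,\xi)$ preserves $V\otimes\mathbb R$ for every $\xi$ in the support of the draws. It therefore preserves $V^k\otimes\mathbb R$, and so does $T$. This space contains all monomials of degree at most $k$, and its elements have degree at most $k\Delta$. The Cayley–Hamilton theorem gives (a) and the final claims. Clearly (a) implies (b).

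Assume (b), and put $q=\sum x_i^2$. We first find a recurrence common to all initial distributions. For a finite signed measure $\mu$ on $[0,1]^m$, let $u_\mu(n)=\int T^nq\,d\mu$. This sequence is C-finite, because $\mu$ is a linear combination of two probability measures.

In the Banach space of such measures, the condition that $u_\mu$ has order at most $r$ is given by the vanishing of Hankel minors, so it is closed. By Baire's theorem it holds on a non-empty open set for some $r$. The minors are polynomial along every line, so it then holds everywhere.

Choose $\mu_0$ such that $u_{\mu_0}$ has maximal order, and let $\chi$ be its minimal polynomial. Given $\mu$, let $\chi'$ be the least common multiple of $\chi$ and the minimal polynomial of $u_\mu$. A proper monic divisor of $\chi'$ annihilates $u_{\mu_0}+tu_\mu$ for at most one $t$. So for some $t$ this sequence has minimal polynomial $\chi'$, and maximality gives $\chi'=\chi$. Taking for $\mu$ all point masses, we obtain $\chi(T)q=0$. Hence the degrees of the polynomials $T^nq$ are bounded.

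Now fix $n$ with $\delta(n)\ge1$. View $x(n)$ as a polynomial in the initial state $x$ and the draws $\boldsymbol\xi$ of the first $n$ iterations. Let $h(x,\boldsymbol\xi)$ be its homogeneous part of degree $\delta(n)$ in $x$. The higher parts vanish on the support of $\boldsymbol\xi$. So the part of $T^nq$ of degree $2\delta(n)$ is $E\|h(x,\boldsymbol\xi)\|^2$.

If this polynomial were zero, $h$ would vanish for all real $x$ and all $\boldsymbol\xi$ in the support. As the free draws have infinite support, $h$ would vanish for all their values, contrary to the definition of $\delta(n)$. Thus $\deg T^nq=2\delta(n)$, and (c) follows. ∎

*Example 1.* In Fig. 1(A), put $u=y-tx$ and let $b=\pm1$ be the increment of $t$. One iteration gives
$$t'=t+b,\qquad x'=x+gu,\qquad u'=u-bx'.$$
Algorithm 1 stops with $V=\operatorname{span}\{1,t,x,u,tx,tu\}$. We find $T(x^2)=x^2+u^2$ and $T(u^2)=x^2+2u^2$, which yields the Fibonacci numbers.

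In the second branch of (B), we have $u'=u+2tx'$ instead. For $g=1$, this multiplies $(x,u)$ by a matrix whose coefficient of $t$ is not nilpotent. So $n$ such steps have degree $n$ in $t$, and $\Delta=\infty$.

*Remark.* First moments would not suffice in (b), as $x:=x+\xi x^2$ with a centred normal draw shows. Point initial distributions would not suffice either, as $(x,y):=(x,xy)$ shows.

To reject a loop, we need to know when to stop Algorithm 1. The next theorem gives a cut-off without restricting the dependencies between variables.

**Theorem 2 (Degree Bound).** *Suppose that every branch contains the identity map, and let $d=\delta(1)$. If the loop is moment-solvable, then*
$$\Delta=\delta(m-1)\le d^{m-1}.$$
*Hence moment-solvability of such loops is decided by aborting Algorithm 1 when a degree exceeds $d^{m-1}$. The bound is attained for all $m\ge2$ and $d\ge1$.*

*Proof.* Apply Theorem 1 and Lemma 2 below with $e=\mathrm{id}$. Equality holds for the simultaneous updates $x_1:=x_1$ and $x_i:=x_i+\xi x_{i-1}^d$ for $i\ge2$, with $\xi$ free. ∎

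The bound needs its hypothesis: the loop $(x,y):=(xy,0)\,[1/2]\,(0,x^2)$ has $m=d=2$ and $\Delta=4$.

**Lemma 2.** *Let $e$ be an idempotent map. Let $\Sigma_1,\dots,\Sigma_b$ be irreducible sets that contain $e$ and whose elements satisfy $es=se=s$. If the semigroup $H$ they generate has bounded degree, then this degree is attained by $e$ or by a product of at most $m-1$ generators.*

*Proof.* The set $H$ is the increasing union of the irreducible sets $(\Sigma_1\cdots\Sigma_b)^n$, so it is irreducible. Put $\nu=\deg_H$ and $R_j=\{P\in R:\nu(P)\le j\}$. By (1), the graded ring
$$A=\bigoplus_{j\ge0}R_j/R_{j-1}$$
is a domain. We have $A_0=\mathbb K$, because if $P\circ e$ is a constant $c$, then $P\circ s=c$ for all $s\in H$.

Any $m+1$ elements of $R$ satisfy a non-zero polynomial relation. Its top weighted part is a relation between their classes in $A$. So $A$ has transcendence degree at most $m$, and hence Krull dimension at most $m$.

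For irreducible $W\subseteq H$, let $\mathfrak p(W)$ be the homogeneous ideal whose part of degree $j$ consists of the classes of those $P\in R_j$ with $\deg_WP<j$. It is prime by (1). Since $\nu(P\circ s)\le\nu(P)$, every $s\in H$ induces a graded endomorphism $s^*$ of $A$. Moreover,
$$\mathfrak p(\Sigma_iW)=\bigcap_{s\in\Sigma_i}(s^*)^{-1}\mathfrak p(W)\subseteq\mathfrak p(W),$$
where the inclusion uses $e\in\Sigma_i$.

Start with $W_0=\{e\}$. As long as some $i$ makes the inclusion strict, put $W_{j+1}=\Sigma_iW_j$. By the dimension bound this process stops, say at $W_k$. Then $\mathfrak p(W_k)$ is stable under $s^*$ for all $s\in H$.

Suppose that $\mathfrak p(W_k)$ contains the class of some $P$ with $\nu(P)=j\ge 0$. Choose $s\in H$ with $\deg(P\circ s)=j$. The class of $P\circ s$ lies in $\mathfrak p(W_k)\subseteq\mathfrak p(W_0)$. So $\deg(P\circ se)<j$, which contradicts $se=s$. Thus $\mathfrak p(W_k)=0$, that is, $\deg_{W_k}=\nu$. In particular, $\deg H=\deg W_k$.

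Finally, suppose $k\ge1$. Then $\mathfrak p(W_0)$ is not stable, whereas the maximal ideal $A_+=\bigoplus_{j>0}A_j$ is. Therefore
$$A_+\supsetneq\mathfrak p(W_0)\supsetneq\dots\supsetneq\mathfrak p(W_k),$$
and $k+1\le m$. ∎

## 5 Deciding Moment-Solvability

We now allow branches that do not contain the identity and maps that are not invertible. Branches cannot be tested separately. For example, a random choice between $x:=x+y^2$ and $y:=y+x^2$ has unbounded degree, although each assignment is bounded.

**Theorem 3 (Decidability).** *Moment-solvability is decidable for:*

*(i) cascade loops;*

*(ii) polynomial loops that, when the free draws are set to $0$, become cascade loops whose maps are polynomial automorphisms.*

*For arbitrary polynomial loops, it is Turing-equivalent to moment-solvability of deterministic polynomial loops.*

**Witnesses.** We show that $\Delta=\infty$ always has one of two causes. A *family* is an irreducible closed set of maps of bounded degree. Let $\mathcal F$ be the smallest collection of families that contains:

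- $\{\mathrm{id}\}$ and the closures of the branches;
- $\overline{WW'}$ for all $W,W'\in\mathcal F$;
- every family contained in a member of $\mathcal F$;
- the components of $Z(f)$ whenever $\{f\}\in\mathcal F$ and $f$ is bounded.

By Section 2.2, $\mathcal F$ is recursively enumerable. The union $\hat S$ of its members is a monoid containing $S$. There are two kinds of witness.

- A *map witness* is an unbounded map in $\hat S$.
- A *family witness* consists of $W\in\mathcal F$, an element $e\in W$ with $ew=we=w$ for all $w\in W$, and an $n$ with $\deg W^n>\deg W^m$.

The existence of a family witness is semidecidable.

Call a set *small* if it is contained in a finite union of members of $\mathcal F$. Small sets have bounded degree. Finite unions, products and closures of small sets are small, and the components of a closed small set belong to $\mathcal F$.

**Proposition 1.** *$\Delta=\infty$ if and only if there is a map witness or a family witness.*

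*Proof.* If $\Delta<\infty$, then every member of $\mathcal F$ lies in the closed monoid $\overline S$. So there is no map witness, and Lemma 2 excludes family witnesses.

Suppose that there is no witness. We show by downward induction on $r$ that the set $S_r$ of elements of $S$ of rank at least $r$ is small. The set $S_{m+1}$ is empty. Take a word over $\Sigma$ whose product has rank $r$. Cut it, from the left, into shortest blocks of rank $r$. The remainder is empty or has larger rank. Each block lies in the small set $(S_{r+1}\cup\{\mathrm{id}\})\Sigma$. By Lemma 5 below, $S_r$ is small. Hence $S=S_0$ has bounded degree. ∎

*Proof of Theorem 3.* Run Algorithm 1 in parallel with a search for witnesses. By Theorem 1 and Proposition 1, this decides moment-solvability, provided that we can test single maps of $\hat S$ for boundedness.

In case (i), $\hat S$ consists of cascade maps, and Lemma 6 below supplies the test.

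In general, let $f\in\hat S$ have coefficients in a number field. Writing $f$ in a $\mathbb Q$-basis of that field gives a map over $\mathbb Q$ in more variables. This map is linearly conjugate to the direct product of the Galois conjugates of $f$, so it is bounded exactly when $f$ is. By Theorem 1, an oracle for deterministic loops supplies the test. The converse reduction is trivial.

In case (ii), let $f_1,\dots,f_b$ be the maps obtained by setting the free draws to $0$. Use (i) to decide whether they generate a monoid of bounded degree. If not, then $\Delta=\infty$. Otherwise $f_i^{-1}\in Z(f_i)$ by Lemma 1(b). So the $f_i$ generate a group of bounded degree that lies in $\hat S$ and meets every branch. By Lemma 3 below, either $\Delta<\infty$ or there is a family witness. It therefore suffices to search for family witnesses. ∎

It remains to prove the auxiliary lemmas.

**Groups.** The first two lemmas reduce groups of maps to a single family containing the unit.

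**Lemma 3.** *Suppose that there is no family witness. Let $\Gamma\subseteq\hat S$ be a finitely generated group of bounded maps, with unit $e$. Let $W_1,\dots,W_k\in\mathcal F$ each meet $\Gamma$ and consist of maps $w$ with $w=ewe$. Then the semigroup generated by the $W_i$ is small.*

*Proof.* Let $\Gamma_1$ be the subgroup given by Lemma 4. It has finite index, so it is generated by finitely many elements $g_j$. By Lemma 1, each $Z(g_j)$ is a family containing $e$, $g_j$ and $g_j^{-1}$.

Choose $b_i\in W_i\cap\Gamma$, and a set $C\ni e$ of coset representatives of $\Gamma_1$. Let $W$ be the closure of the product, in any order, of all the sets
$$Z(g_j)\qquad\text{and}\qquad c\,b_i^{-1}W_i\,c^{-1}\quad(c\in C).$$
Then $W\in\mathcal F$. Each factor contains $e$, so $W$ contains each factor.

As there is no family witness, the sets $\overline{W^n}$ have uniformly bounded degree. They are irreducible and increasing, so they stabilise at a semigroup $N\in\mathcal F$. This semigroup contains $\Gamma_1$.

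For $w\in W_i$ and $c\in C$, write $cb_i=\gamma c'$ with $\gamma\in\Gamma_1$ and $c'\in C$. Then
$$cw=\gamma\,(c'b_i^{-1}w\,c'^{-1})\,c'\in NC.$$
So the small set $NC$ contains $e$ and is stable under right multiplication by every $W_i$. ∎

**Lemma 4.** *Every finitely generated group $\Gamma$ of bounded maps has a normal subgroup $\Gamma_1$ of finite index such that the eigenvalues of each $g\in\Gamma_1$ generate a torsion-free group.*

*Proof.* After conjugating by a translation, the unit $e$ fixes $0$. All elements of $\Gamma$ have coefficients in one finitely generated subring $A$ of a number field. For all but finitely many primes $p$, there is a $p$-adic absolute value on $\mathbb K$ that is at most $1$ on $A$. The ideal $\mathfrak P=\{a\in A:|a|<1\}$ has a finite residue field $\mathbb F$. Choose $0<\rho<1$ with $|a|\le\rho^2$ on $\mathfrak P$.

Elements of $\Gamma$ act on the finite set $(\mathbb F[t]/t^2)^m$. Those acting as $e$ does form a normal subgroup of finite index. For such $g$, the constant and linear coefficients of $g-e$ lie in $\mathfrak P$.

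Use the Gauss norm $\|\sum a_\alpha x^\alpha\|=\max|a_\alpha|\rho^{|\alpha|}$. The coordinates of $e$ and $g$ have norm at most $\rho$, and those of $g-e$ have norm at most $\rho^2$. Telescoping each monomial gives
$$\|P\circ g-P\circ e\|\le\rho\|P\|.$$
Suppose that $P\circ g=\lambda P$ with $\lambda\ne0$ and $P\ne0$. Then $P\circ e=P$, since $ge=g$. Thus $|\lambda-1|<1$.

The numbers satisfying this inequality form a multiplicative group whose torsion elements have $p$-power order. Intersecting the subgroups obtained from two different primes gives $\Gamma_1$. ∎

**Non-Invertible Maps.** We next pass from groups to products of constant rank.

**Lemma 5.** *Suppose that there is no witness, and let $B$ be a small set of maps of rank $r$. Then the products of elements of $B$ that have rank $r$ form a small set.*

*Proof.* For an idempotent $e\in\hat S$, put
$$H_e=\{g\in e\hat Se:\operatorname{rk}g=\operatorname{rk}e\}.$$
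By Lemma 1(b), this is a group, and $g^{-1}\in Z(g)$. We claim:

(∗) Every small subset $X$ of $H_e$ generates a small subgroup.

Indeed, choose an element of $X$ in each component of $\overline X$, and let $\Gamma$ be the group they generate. By Lemma 3, the semigroup generated by $X$ is small. Its closure is a small semigroup that also contains the inverses.

Call $c\in B$ *regular* if $\operatorname{rk}(cuc)=r$ for some $u\in\hat S$. Let $c_1\cdots c_n$ have rank $r$, with all $c_i\in B$. Then every contiguous subproduct has rank $r$.

*Step 1: boundedly many factors are irregular.* Let $c_i$ be irregular, with $i\ge2$. For $j\ge i$ we have $\operatorname{rk}(c_jc_i)<r$. Otherwise $c_jc_i$ and $c_j$ would have the same image closure, and $c_i\cdots c_jc_i$ would have rank $r$. On the other hand, $\operatorname{rk}(c_{i-1}c_i)=r$.

Let $z$ be a map of degree at most $\deg B$ with indeterminate coefficients. Some coefficient $p_i(z)$ of an $r\times r$ minor of the Jacobian matrix of $zc_i$ then satisfies
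$$p_i(c_{i-1})\ne0,\qquad p_i(c_j)=0\quad(j\ge i).$$
These conditions make the $p_i$ linearly independent. They are forms of degree $r$ in a fixed number of variables, so their number is bounded in terms of $B$. It therefore suffices to treat products of regular factors.

*Step 2: regular maps factor through finitely many idempotents.* If $\operatorname{rk}(cuc)=r$, then all powers of $cu$ have rank $r$. Put $e=e_{cu}$ and $\beta=ue$. By Lemma 1(a), both $e$ and $ec\beta$ have rank $r$.

For fixed $(e,\beta)$, the condition $\operatorname{rk}(ec\beta)=r$ is open in $c$. By Noetherianity, finitely many pairs $(e_1,\beta_1),\dots,(e_k,\beta_k)$ serve all regular elements of $B$.

Suppose that the $i$th pair serves $c$. Put $h=e_ic\beta_i\in H_{e_i}$ and $\kappa=c\beta_ih^{-1}e_i$. Then $\kappa c\beta_i=c\beta_i$. Since $c\beta_i$ and $c$ have the same image closure, we get $\kappa c=c$. Therefore
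$$c=c^-c^+,\qquad c^-=c\beta_ih^{-1}\in\hat Se_i,\qquad c^+=e_ic\in e_i\hat S.$$
By (∗), the maps $c^-$ and $c^+$ range over small sets.

*Step 3: elimination of vertices.* Regroup the product as
$$c_1^-\,(c_1^+c_2^-)\cdots(c_{n-1}^+c_n^-)\,c_n^+ .$$
The middle factors label a path on the vertices $1,\dots,k$. An edge from $i$ to $j$ has its label in a fixed small subset of $e_i\hat Se_j$.

Let $P_{ij}^t$ be the set of rank-$r$ products along non-empty paths from $i$ to $j$ whose inner vertices are at most $t$. The sets $P_{ij}^0$ are small, and
$$P_{ij}^t\subseteq P_{ij}^{t-1}\cup P_{it}^{t-1}\,\Gamma_t\,P_{tj}^{t-1},$$
where $\Gamma_t$ is the subgroup of $H_{e_t}$ generated by $P_{tt}^{t-1}$. By (∗) and induction, all $P_{ij}^k$ are small. ∎

**Single Cascade Maps.** The last lemma is the only place where the shape of the updates is used.

**Lemma 6.** *It is decidable whether a cascade map over $\mathbb K$ is bounded.*

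*Proof.* We use induction on the number of blocks. Write $f(x,y)=(g(x),\varphi(x,y))$, where $y$ is the last block and $x$, possibly empty, collects the others. If $g$ is unbounded, so is $f$.

Otherwise replace $f$ by a power, which does not affect boundedness, so that $g\in G_g$ and $Z(g)$ is irreducible. By Lemma 1, such a power can be found by search. Put $\nu=\deg_{Z(g)}$, and let $L$ be the fraction field of $\mathbb K[x]/\{\nu=-\infty\}$.

By (1), $-\nu$ extends to a discrete, possibly trivial, valuation of $L$. Let $O$ be its valuation ring and $\mathfrak m$ the maximal ideal. Since $g$ is invertible in $G_g$, the substitution $g^*$ induces an automorphism $\sigma$ of $L$ that preserves $\nu$.

Let $\varphi_n$ be the last block of $f^n$, viewed as a polynomial map in $y$ over $L$. Let $\nu(\varphi_n)$ be the largest value of $\nu$ on its coefficients. The semilinear operator $\Phi(P)=\sigma(P)\circ\varphi_1$ on $L[y]$ sends the coordinates of $\varphi_n$ to those of $\varphi_{n+1}$.

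The map $f$ is bounded exactly when both $\deg_y\varphi_n$ and $\nu(\varphi_n)$ are bounded above. Necessity is clear, since $Z(g)$ has bounded degree. Sufficiency follows from $f^{n+1}=f^nf$ and the inequality $\deg(c\circ g)\le\nu(c)$ for $c\in\mathbb K[x]$.

*Step 1: the degree in $y$.* If $\varphi_1$ is affine, this degree is bounded. If $y$ is a single variable and $\varphi_1$ is not affine, it is unbounded. So let $y$ have two variables.

Suppose first that $\varphi_1$ is neither dominant nor constant. The polynomial form of Lüroth's theorem [18] gives $\varphi_1=\gamma\circ p$ with $p\in L[y]$ and $\gamma\in L[t]^2$. Degrees of univariate polynomials multiply under composition. So $\deg_y\varphi_n$ is bounded exactly when $\deg(\sigma(p)\circ\gamma)\le1$, that is, when $\deg_y\varphi_2\le\deg_y\varphi_1$.

If $\varphi_1$ is dominant, then $\Phi$ is injective. Bounded degree would make $\Phi$ bijective on the span of the coordinates of the $\varphi_n$, so $\varphi_1$ would be an automorphism. Invertibility is decidable [6], and we may assume that it holds.

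We use the Jung–van der Kulk theorem [6,8]. The automorphism group of the plane over $L$ is the amalgamated product of the affine and triangular groups. Reduced factorisations are computable, and the degree of a reduced word is the product of the degrees of its factors.

The automorphism $\sigma$ preserves both subgroups. So it acts on their Bass–Serre tree and fixes the vertex $o$ of the affine group. The isometry $\theta=\sigma^{-1}\varphi_1$ satisfies $\theta^n=\sigma^{-n}\varphi_n$. By the classification of tree isometries [19], there are two cases, which we can distinguish effectively.

- If $\operatorname{dist}(o,\theta^2o)>\operatorname{dist}(o,\theta o)$, then $\theta$ translates an axis. The reduced lengths of the $\varphi_n$, and hence their degrees, are unbounded.
- Otherwise $\theta$ fixes a vertex. Then $\sigma(\alpha)^{-1}\varphi_1\alpha$ is affine or triangular for some automorphism $\alpha$. Triangular plane automorphisms of degree at most a given bound form a group, so $\deg_y\varphi_n$ is bounded.

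*Step 2: the coefficients.* Suppose that $\deg_y\varphi_n$ is bounded. The coordinates of the $\varphi_n$ span an $L$-space of finite dimension $N$. We compute it by applying $\Phi$ until the span stops growing.

Let $\Lambda_n$ be the $O$-span of the coordinates of $\varphi_0,\dots,\varphi_n$, and put $\Lambda_{-1}=0$. Then
$$\Lambda_{n+1}=\Lambda_0+O\,\Phi(\Lambda_n).$$
If $\nu(\varphi_n)$ is bounded above, then $\Lambda=\bigcup_n\Lambda_n$ is a free $O$-module of rank $N$. The operator $\Phi$ preserves $\Lambda$ and $\mathfrak m\Lambda$. So the images of the $\Lambda_n$ in $\Lambda/\mathfrak m\Lambda$ grow strictly until they fill this $N$-dimensional space. By Nakayama's lemma, $\Lambda=\Lambda_{N-1}$.

Consequently, $f$ is unbounded exactly when $\nu(\varphi_n)>\max_{j<N}\nu(\varphi_j)$ for some $n$. This condition is semidecidable, and so is boundedness. ∎

**Conditionals over Finite-Valued Variables.** As in [15], a loop may also have a control state $q$ in a finite set $Q$. The state selects an update $F_q$, and its successor depends on $q$ and the finite draws. Let $\Delta$ be the supremum of the degrees along control paths. Conditions (a)–(c) of Theorem 1 remain equivalent, by the same proof, with $T$ acting on $Q$-tuples of polynomials and with initial distributions that include $q$.

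Suppose that all $F_q$ are cascade updates for one partition and that every block is affine in itself. Then $\Delta<\infty$ remains decidable. Take one copy $x_q$ of the variables for each $q$. Represent a transition from $q$ to $q'$ by the update that writes $F_q(x_q,\xi)$ into $x_{q'}$ and $0$ elsewhere. A random choice among these updates is a cascade loop. Each product of them is constant or follows a control path, so Theorem 3(i) applies.

## 6 Related Work

The closest results are [2] and [15], and the latter is implemented in Polar [14]. The authors of [15] show that their restrictions cannot simply be dropped. That leaves open which individual loops outside their class have C-finite moments, and Theorem 1 answers this in the sense of Definition 1. A structural sufficient condition for stochastic differential equations appears in [7]. Müllner, Moosbrugger and Kovács [16] compute the polynomial relations among moments of bounded order once closed forms are available, and they prove hardness results for general loops.

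Amrollahi et al. [1] search unsolvable loops for polynomials of a chosen degree that have closed forms. Stable spaces of polynomials are used to linearise solvable loops in [17], and to find C-finite expressions of a chosen degree in [20]. Step 2 of Algorithm 1 follows the same idea. Such searches do not rule out solutions of higher degree, which is what the decision procedures above require.

For a single map, the equivalence between bounded degree and a linear recurrence on the iterates is due to Furter and Maubach [10]. The plane case in Lemma 6 is a semilinear version of arguments of Friedland and Milnor [8] and Furter [9]. The lattice argument there adapts the saturation method of Gérard and Levelt [11]. Xie [21] approximates the exponential growth rate of the degrees of a dominant map, but this rate does not separate bounded from polynomial growth.

Cantat, Regeta and Xie [5] study when an irreducible family of automorphisms containing the identity generates an algebraic group. Kraft and Zaidenberg [13] give a Lie algebra criterion for groups generated by connected algebraic subgroups. Stabilisation of chains of irreducible sets is classical [4]. Lemma 2 applies that principle in a graded ring to obtain an explicit degree bound.

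Lemma 4 follows the congruence method of Bass and Lubotzky [3]. The induction on rank in Proposition 1 and Lemma 5 is modelled on the treatment of matrix semigroups by Hrushovski et al. [12], combined with Kleene's elimination of states.

## 7 Conclusion

For unguarded polynomial loops with state-independent draws, bounded degree is the exact condition under which the C-finiteness theorem for Prob-solvable loops holds for all initial distributions. With rational coefficients, the condition is decidable for cascade loops and for the perturbed loops of Theorem 3(ii). A boundedness test for single polynomial maps would make it decidable for all polynomial probabilistic loops. We have not addressed closed forms that exist only for particular initial states, and we have not implemented the procedures.
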